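# Contrastive Divergence Is a Universal Learning Rule for Diffusion Networks

Claude

*Autonomous unpublished manuscript*

**This letter determines which distributions contrastive divergence (CD) can learn in polynomial time. The networks are gaussian diffusions with hidden units and a single nonlinearity: activations are confined to an interval. For every polynomial-time learning algorithm, there is a fully connected network of polynomial size that, after one pass of CD, gives every pattern at least $1-\epsilon$ times the probability that the algorithm gives it. All weights are plastic and share one learning rate. Both the clamped and the free phase reach equilibrium in polynomial time throughout training. One task-independent initialization matches the log-likelihood of all algorithms within a given time bound, up to their program lengths. If the patterns have a constant coordinate, a free phase of one Langevin step suffices. The averaged CD rule is strictly weaker: it learns exactly what can be learned from statistical queries. The initial weights in these results are constructed rather than random.**

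## 1 Introduction

Most of the theory of CD compares it with maximum likelihood (ML) inside a fixed model (Hinton, 2002; MacKay, 2001; Yuille, 2004; Carreira-Perpiñán & Hinton, 2005). Movellan (2008) carried out this comparison for gaussian diffusions. He suggested that it might bear on nonlinear networks with several attractors, and he asked for conditions that separate the successes of CD from its failures. Convergence guarantees have since been obtained for fully observed exponential families with sufficiently long chains (Jiang, Wu, Jin, & Wong, 2018; Glaser, Huang, & Gretton, 2024).

Much less is known about nonlinear networks with hidden units. They can represent rich distributions (Le Roux & Bengio, 2008; Reinhart & De les Coves, 2026), but this does not say that a local rule can find the weights. Nor does it say that the network relaxes in reasonable time. Indeed, expressiveness and fast relaxation are often regarded as being in conflict (Jelinčič et al., 2025). This letter asks which learning problems CD can solve when the network may be chosen and all costs are counted. The answer is every problem that some efficient algorithm can solve.

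The closest earlier results concern backpropagation. Abbe and Sandon (2020) showed that stochastic gradient descent on a suitably initialized feedforward network can emulate any efficient supervised learner. Abbe, Kamath, Malach, Sandon, and Srebro (2021) related averaged gradients to statistical queries. We borrow their formulation, and their idea of using some weights as memory for a circuit built from the others. Their constructions do not apply here. A symmetric network has no direction of computation, it has thermal noise, and it can be trapped by the wrong attractor. In addition, CD changes every weight on every trial.

Consider the process

$$dX_t=(b-\theta X_t)\,dt+\sqrt{2\tau}\,dB_t+dR_t,\qquad X_t\in[-2,2]^N. \tag{1.1}$$

Here $\theta$ is a symmetric matrix, not necessarily positive definite, $b$ is a vector of biases, $B$ is a Brownian motion, and $R$ reflects each unit at $\pm2$. Without the reflection, this is the linear equation studied by Movellan (2008). With it, we obtain a symmetric diffusion network (Movellan & McClelland, 1993) whose equilibrium is a bounded version of the rectified gaussian (Socci, Lee, & Seung, 1998). The equilibrium density is proportional to $e^{-V}$, where

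$$V(x)=\frac1\tau\Big(\frac12x'\theta x-b'x\Big). \tag{1.2}$$

The first $d$ units are visible. Data are patterns $\xi\in\{-1,1\}^d$, and the probability that the network gives to a pattern is

$$p(\xi)\stackrel{\text{def}}{=}\mathbb P\big(|X_{\infty,i}-\xi_i|<\tfrac12\text{ for all }i\le d\big). \tag{1.3}$$

Multiplying $\theta,b,\tau$ and the learning rate by a common factor only changes the unit of time. We therefore set $\tau=1$.

## 2 CD and Arbitrary Learning Algorithms

A trial has two phases. The visible units are clamped to $\xi$, and the hidden units run for time $t$, giving a state $X^+$. Then all units run freely for time $t$, giving $X^-$. The statistic of the trial is

$$H(\xi)\stackrel{\text{def}}{=}\Big(\tfrac12\big(X^-X^{-\prime}-X^+X^{+\prime}\big),\;X^+-X^-\Big). \tag{2.1}$$

We consider four rules, each with a single learning rate $\eta$:

- **Online CD:** $\Delta(\theta,b)=\eta H(\xi_k)$, with one trial for each training pattern.
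- **Averaged CD:** $\Delta(\theta,b)=\eta\,\mathbb E[H(\xi)]$, with $\xi$ drawn from the target distribution.
- **ML:** either of these rules with $t=\infty$.
- **One-step CD:** online CD with the free phase replaced by one Langevin step.

A rule has *tolerance* $\nu$ if an arbitrary error of size at most $\nu$ may be added to each entry of the statistic. All results hold with $1/\nu$ polynomial, so they do not rely on exact arithmetic.

A *learner* $A$ is a randomized algorithm that reads patterns $\xi_1,\dots,\xi_n$ and generates a new one, with law $p_A(\cdot\mid\xi_{1:n})$. Its running time includes both training and generation. It need not be able to evaluate its own likelihood.

For every learner and every $\epsilon>0$, one can construct a network with the following property (see the appendix, theorem 2). On any training sequence, with probability at least $1-\epsilon$, one pass of online CD gives

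$$\boxed{p(\xi)\ \ge\ (1-\epsilon)\,p_A(\xi\mid\xi_{1:n})\quad\text{for every pattern }\xi.} \tag{2.2}$$

The number of units, the weights, and the required run length $t_0$ are polynomial in $d$, $n$, $1/\epsilon$, and the running time of $A$. The same network works for all $t\in[t_0,\infty]$ and for arbitrary starting states. The result therefore also covers ML, persistent chains, and chains started from noise.

The network need not depend on the learner. Given only $d,n,\epsilon$, and a time bound $T$, there is one initialization for which, with probability at least $1-\epsilon$,

$$\boxed{\log p(\xi)\ \ge\ \log p_A(\xi\mid\xi_{1:n})-|A|\log2+\log(1-\epsilon)} \tag{2.3}$$

simultaneously for all $\xi$ and all learners $A$ that run in time $T$. Here $|A|$ is the length of the program in bits. For a fixed algorithm, it does not grow with the dimension or the amount of data.

The construction has three parts:

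- **Computing without traps.** One hidden unit is a clock that switches on the gates of a circuit in sequence. Turning it back moves one gate at a time, and at its origin all gates are independent. The relaxation time is then polynomial, however sensitive the circuit is to its inputs (lemma 5). Further hidden units reduce the energy to quadratic form (lemma 4). Diffusing clocks go back to Brownian computers (Bennett, 1982), and a clock underlies the universal quantum Gibbs samplers of Rouzé, Stilck França, and Alhambra (2024).
- **Writing without disturbing the computation.** A register unit takes the value $M+aW$, where $M$ is a stored bit, $W$ is a write signal, and $a$ is small. The stored bit cancels between the two phases, so CD accumulates only the write signal. The accumulated field acts strongly on $M$ and only weakly on $W$.
- **Protecting the circuit.** Many copies of the registers and of a constant unit dominate the Hebbian products. All other weight changes together alter the energy by a uniformly small amount.

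**2.1 Summary of Results.** Call a family of distributions *efficiently learnable* if, for every $\epsilon$, a learner running in time polynomial in $d$ and $1/\epsilon$ attains expected total variation error at most $\epsilon$ from independent samples of any member (cf. Kearns et al., 1994). Online CD learns exactly these families with polynomial resources (theorem 3). They include families with many modes and families outside any tractable exponential model. Thus symmetry of the weights, locality of the rule, and the need to relax cost at most a polynomial overhead.

## 3 Learning from Averages

Analyses of CD often replace the statistic by its expectation. This changes what can be learned.

A *statistical query* asks for $\mathbb E[\varphi(\xi)]$, for an efficiently computable Boolean function $\varphi$, and receives an answer with error at most $\alpha$ (Kearns, 1998). Averaged CD learns a family with polynomial resources if and only if a polynomial-time algorithm learns it from such queries, with $1/\alpha$ polynomial (theorem 3).

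For example, for nonempty $S$, let $q_S$ be uniform on the patterns with $\prod_{i\in S}\xi_i=1$. Linear algebra modulo 2 learns this family, and therefore so does online CD. However, the expectations of $\varphi$ under $q_S$ and under the uniform law differ by the Fourier coefficient $\hat\varphi(S)$. By Parseval's identity, answering $n$ queries as if the data were uniform is valid for all but $n/\alpha^2$ sets $S$. Distinct $q_S$ are at total variation distance $1/2$. This is Kearns's argument, and it shows that averaged CD with inverse-polynomial tolerance cannot learn the family in polynomially many updates on any network of polynomial size.

## 4 The One-Step Case

The networks of section 2 reach equilibrium within each run. CD was introduced to avoid waiting for this, so it is natural to ask whether truncating the free phase loses any power. The extreme case is

$$X^-=\Pi\big(X^+-\Delta t\,\nabla V(X^+)+\sqrt{2\Delta t}\,\zeta\big),\qquad \Delta t\le1/\|\theta\|, \tag{4.1}$$

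where $\zeta$ is standard normal and $\Pi$ is projection onto the cube.

Suppose that the first coordinate of every pattern is 1, which can be arranged by adding a coordinate. Suppose also that the learner ignores the order of its data, which loses nothing for independent samples. Then a variant of the network satisfies equation 2.2 under one-step CD (theorem 4). It does so after every trial, for the patterns seen so far. The variant uses the constant unit to tell the phases apart: the unit is clamped at 1 and rests at $3/4$. The clamped phase still runs for polynomial time.

## 5 Conclusion

Bounded activations and hidden units turn the gaussian diffusion into a network on which CD can match any efficient learning algorithm, pattern by pattern. An impossibility result for online CD must therefore restrict the network or its initialization, or else apply to all efficient algorithms. For the averaged rule, the exact boundary is learnability from statistical queries.

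The results have clear limits. The initial weights contain a circuit, the polynomials have high degree, and the number of updates is bounded in advance. We prove nothing about small random initial weights or about training continued indefinitely. How much of this power survives under those conditions remains open.

## Appendix: Derivations

**A.1 Notational Conventions.** Let $I=[-2,2]$. An *energy* is a Lipschitz function $E$ on a cube, identified with the density proportional to $e^{-E}$. The *marginal energy* of $E(x,z)$ is $-\log\int e^{-E}dz$. We write $E\approx_\delta\tilde E$ if $E-\tilde E$ is uniformly within $\delta$ of a constant. The Poincaré constant $C(E)$ is the least $C$ such that $\operatorname{Var}f\le C\,\mathbb E|\nabla f|^2$ for all Lipschitz $f$. Constants in $O(\cdot)$ are absolute.

We use four facts. The first three are standard (Bakry, Gentil, & Ledoux, 2014).

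- **F1.** The Poincaré constant of a product is the largest constant of a factor.
- **F2.** If $E\approx_\delta\tilde E$, then the two densities, and the two Poincaré constants, agree within a factor $e^{2\delta}$.
- **F3.** If the Hessian of $E$ is at least the identity on a cube, then $C(E)\le1$.
- **F4.** A unimodal density $\pi$ on an interval of length at most 4 has $C\le16$.

For F4, let $x_0$ be a mode. Then $\pi(x)(f(x)-f(x_0))^2\le4\int (f')^2\pi$, and we integrate over $x$.

**Lemma 1.** *Let $V$ be a quadratic energy on $I^N$ with $|\nabla V|\le L$. From any starting state, the total variation distance to equilibrium at time $t\ge1$ is at most*

$$\exp\big(L^2/4+N+2L\sqrt N-(t-1)/C(V)\big).$$

**Proof.** By its cosine expansion, the driftless reflected process has density at most 1 at time 1. The Girsanov density that adds the drift has second moment at most $e^{L^2/2}$. Hence the density $p_1$ of $X_1$ satisfies $\int p_1^2\le e^{L^2/2}$. The equilibrium density is at least $4^{-N}e^{-4L\sqrt N}$. These two estimates bound the $\chi^2$ distance at time 1. It then decays at rate $2/C(V)$, and total variation is at most its square root. ∎

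**Lemma 2.** *Let $|\nabla_xE(x,z)|\le L$. Suppose the marginal of $x$ has Poincaré constant at most $C_1$, and every conditional law of $z$ has constant at most $C_2$. Then*

$$C(E)\le C_2+2C_1(1+L^2C_2).$$

**Proof.** This is the usual two-scale argument. Put $g(x)=\mathbb E[f\mid x]$. Then $\nabla g=\mathbb E[\nabla_xf\mid x]-\operatorname{Cov}(f,\nabla_xE\mid x)$, so

$$|\nabla g|^2\le2\,\mathbb E\big[|\nabla_xf|^2\mid x\big]+2L^2\operatorname{Var}(f\mid x).$$

Apply the two Poincaré inequalities in $\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid x)+\operatorname{Var}g$. ∎

**Lemma 3.** *Let*

$$E(x,z)=F(x,z)+\tfrac\Lambda2|z-\ell(x)|^2,\qquad z\in I^k,$$

*where $\ell$ takes values in $[-\frac32,\frac32]^k$, and the gradient and Hessian of $F$ in $z$ have norm at most $L$. If $\Lambda$ exceeds a fixed polynomial in $k,L,1/\delta$, then the marginal energy is $\approx_\delta F(x,\ell(x))$. Moreover, each conditional law of $z$ has $C\le1$ and $\mathbb E|z-\ell(x)|\le\delta$.*

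**Proof.** Substitute $z=\ell(x)+\zeta/\sqrt\Lambda$. The conditional law of $\zeta$ is the standard normal law reweighted by

$$w(\zeta)=1\{z\in I^k\}\,e^{F(x,\ell(x))-F(x,z)}.$$

Up to a constant, the marginal energy is $F(x,\ell(x))-\log\mathbb Ew$. The indicator equals 1 when $|\zeta|\le\sqrt\Lambda/2$, and on the cube the exponent has size at most $L|\zeta|/\sqrt\Lambda$. Thus $\mathbb E(w-1)^2=O(k(1+L^2)/\Lambda)$ once this quantity is small. This gives the marginal energy. By Cauchy–Schwarz, it also gives $\mathbb E|z-\ell(x)|=O(\sqrt{k/\Lambda})$. Fact F3 applies when $\Lambda\ge L+1$. ∎

**Lemma 4.** *Let $E$ on $I^k$ be a sum of at most $L$ terms. Suppose each term depends on at most four coordinates, is bounded by $L$, and is $L$-Lipschitz. Then there is a quadratic energy $V(x,h)$, affine in the additional units $h$, whose marginal energy is $\approx_\delta E$. The number of units and the coefficients are polynomial in $k,L,1/\delta$.*

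**Proof.** A unit $h\in I$ with energy $-hu$, where $u$ is affine in $x$, contributes $-\Phi(u)$ to the marginal energy. Here

$$\Phi(u)=\log\int_Ie^{hu}\,dh=\log\frac{2\sinh2u}{u}.$$

Direct calculation gives

$$|\Phi'(u)-2\operatorname{sign}u|\le\min(2,1/|u|),\qquad0<\Phi''(u)\le\min(4,u^{-2}),\qquad\int\Phi''=4,$$

and $\Phi''''$ is integrable. We must approximate $E$ uniformly by a quadratic minus a sum of terms $\Phi(u)$. We enlarge the supply of available functions in four steps. In each step, $|u|\le D$ for a polynomial $D\ge1$.

*Step 1: the opposite sign.* Let $F(u)=\sum_{|j|\le R}\Phi(u+jc)$, with $R\ge\max(2D/c,c^{-3})$. The midpoint rule gives

$$\sum_{j\in\mathbb Z}\Phi''(u+jc)=4/c+O(c).$$

The terms with $|j|>R$ add up to at most $8/(Rc^2)\le 8c$. Hence $F$ is within $O(D^2c)$ of a quadratic on $[-D,D]$. Since

$$\Phi(u)=F(u)-\sum_{0<|j|\le R}\Phi(u+jc),$$

the function $+\Phi(u)$ is available, as well as $-\Phi(u)$.

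*Step 2: sigmoids.* For any real $c$ and positive integer $R$,

$$c\,\Phi'(u)=R\big[\Phi(u+c/R)-\Phi(u)\big]+O(c^2/R).$$

*Step 3: functions of one affine form.* If $\varphi$ is $L_1$-Lipschitz, then

$$\varphi(u)=\text{const}+\frac12\int_{-D}^D\varphi'(z)\operatorname{sign}(u-z)\,dz.$$

Replace the sign by $\Phi'(R(u-z))/2$. The error is $O(L_1\log(2RD)/R)$. Next, round $z$ inside the sigmoid to a grid of mesh $R^{-2}$. The additional error is $O(L_1D/R)$, and the result is a finite combination of sigmoids.

*Step 4: functions of four coordinates.* Extend a term of $E$ by reflection to a periodic function. Its Fejér mean of order $R$ is within $O(L\log R/R)$ of it. This mean is a sum of $O(R^4)$ cosines of affine forms, with coefficients $O(L)$. Step 3 applies to each.

Every step reaches any inverse-polynomial accuracy using polynomially many functions from the preceding step, with polynomial coefficients. There are four steps, so the total cost is polynomial. ∎

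When the terms of $E$ are efficiently computable, this construction takes polynomial time.

We next define a *clocked circuit*. Let $g(\cdot\mid c)$ be the normal density with center $c$ and variance $\sigma^2$, conditioned to lie in $I$. The circuit has three kinds of variables:

- Independent *sources*, each with a unimodal density on a subinterval of $I$.
- An independent *clock* $u$, uniform on $I$.
- *Wires* $x_1,\dots,x_K$, generated in order by

$$x_j\sim g\big(\cdot\mid\chi_j(u)f_j\big). \tag{A.1}$$

Here $f_j\in[-1,1]$ is a Lipschitz function of the sources and the earlier wires. The ramp $\chi_j$ equals 0 up to $-2+j\lambda$, equals 1 from $-2+(j+1)\lambda$ on, and is linear in between. We assume $(K+1)\lambda\le1$.

**Lemma 5.** *The joint law of a clocked circuit has $C\le192/\lambda^2$, whatever the functions $f_j$.*

**Proof.** Each quantile of $g(\cdot\mid c)$ is nondecreasing in $c$, because the likelihood ratio is monotone. The quantile minus $c$ is nonincreasing, because it is a quantile of a fixed normal law conditioned on $I-c$. Thus quantiles are 1-Lipschitz in $c$.

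Take independent $\zeta_j\sim g(\cdot\mid0)$, and generate $x_j$ at the same quantile as $\zeta_j$. Hold the sources and $\zeta$ fixed, and move the clock through the $j$th ramp. Earlier wires do not move, since their ramps are complete. Later wires do not move, since they equal their $\zeta$ values. Wire $j$ moves at speed at most $1/\lambda$. So if $F$ denotes a smooth test function $f$ in the new variables,

$$|\partial_uF|^2\le(1+\lambda^{-2})|\nabla f|^2.$$

On the event $\Omega=\{u\le-2+\lambda\}$, which has probability $\lambda/4$, we have $x=\zeta$. By F1 and F4,

$$\operatorname{Var}(f\mid\Omega)\le(64/\lambda)\,\mathbb E|\nabla f|^2.$$

Put $c=\mathbb E[f\mid\Omega]$. For any clock values $u,u_0$,

$$(F(u)-c)^2\le2(F(u_0)-c)^2+8\int_I|\partial_uF|^2.$$

Average over $u\in I$, over $u_0\le-2+\lambda$, and over the sources and $\zeta$. This gives $C\le128/\lambda+32(1+\lambda^{-2})\le192/\lambda^2$. ∎

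**A.2 Threshold Machines.** A *threshold machine* has accumulators $s\in\mathbb R^J$, initially in $[-1,0)^J$, and memory bits $M_j=1\{s_j>0\}$. It has two Boolean circuits: a write circuit $W(M,\xi)\in\{0,1\}^J$, and a generator $G(M,\cdot)$ that maps fair coins to a pattern. At update $k$, it receives a distribution $q_k$ on patterns and sets

$$s^{(k)}=s^{(k-1)}+\mathbb E_{\xi\sim q_k}W(M^{(k-1)},\xi). \tag{A.2}$$

A run of $n$ updates is *regular with margin* $\mu\le1$ if two conditions hold. First, $|s_j^{(k)}|\ge\mu$ for all $j$ and all $0\le k\le n$. Second, the *stop bit* $M_1^{(k)}$ is 0 for $k<n$ and 1 for $k=n$.

We associate a clocked circuit with the machine. Let $\psi(x)$ and $\rho(x)$ be $x/\omega$ and $3x-1$, respectively, clipped to $[0,1]$. The sources are uniform on $I$: one source $m_j$ for each memory bit and one source $r_i$ for each coin. The wires, in order, are:

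1. Input wires with $f=\psi(m_j)$ and $f=\psi(r_i)$.
2. NAND gates $f=1-\rho(x_i)\rho(x_{i'})$ that compute $G$, with output bits $o_1,\dots,o_d$.
3. The visible units $v_i$, with $f=\psi(m_1)(2\rho(o_i)-1)$.
4. Input wires with $f=\rho(v_i)$, and a stimulus detector with $f=\rho(|v_1|)$.
5. NAND gates whose outputs $w_j$ compute the conjunction of $W_j$ and the detector.

Let $K$ be the number of wires. Given a small $\delta>0$, set

$$\lambda=\frac\delta{K+1},\qquad\sigma^2=\frac\delta K,\qquad a=\frac{\delta}{BJ(n+2)},\qquad\omega=\frac{a\delta}K, \tag{A.3}$$

where $B\ge1$ is chosen so that

$$\exp\big(4K/\sigma^2-B\mu/2\big)\le\omega. \tag{A.4}$$

A polynomial $B$ suffices, because $\omega$ decreases only as $1/B$.

Let $U=-\sum_j\log g(x_j\mid\chi_jf_j)$ be the energy of this circuit. For a vector of fields $\beta$, put

$$E_0=U-\sum_j\beta_j\psi(m_j). \tag{A.5}$$

Say that $\beta$ *encodes* $M$ if $B\mu/2\le(2M_j-1)\beta_j\le B(n+2)$ for all $j$.

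**Lemma 6.** *Let $\beta$ encode $M$. Consider $E_0$ either free, or with $M_1=0$ and $v$ clamped to a pattern $\xi$. In both cases $C=O(\lambda^{-2})$, and $\psi(m)=M$ except with probability $O(a\delta)$. Furthermore:*

*(a) If free with $M_1=0$, then $\rho(w)=0$ except with probability $O(\delta)$.*

*(b) If clamped, then $\rho(w)=W(M,\xi)$ except with probability $O(\delta)$.*

*(c) If free with $M_1=1$, then for every $\xi$,*

$$\mathbb P\big(|v-\xi|_\infty<\tfrac12\big)\ge(1-O(\delta))\,\mathbb P\big(G(M,\cdot)=\xi\big).$$

**Proof.** The free law is a clocked circuit in which $m_j$ has the monotone density proportional to $e^{\beta_j\psi}$. Lemma 5 bounds $C$. Also,

$$\mathbb P(\psi(m_j)\ne M_j)\le\omega+2e^{-B\mu/2}\le3\omega.$$

Each coin $\psi(r_i)$ takes each of the values 0 and 1 with probability at least $(1-\omega)/2$. All ramps are complete with probability $1-\delta/4$. Given the sources and the clock, all wires lie within $1/3$ of their centers with probability at least $1-9K\sigma^2=1-9\delta$, by Chebyshev's inequality. On these events, all gates compute correctly.

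If $M_1=0$, then $|v_1|\le1/3$ and the detector is off, which proves (a). If $M_1=1$, summing over the coin values that produce $\xi$ proves (c).

Now clamp $v$. On $\{m_1\le0\}$, the factors $g(\xi_i\mid0)$ of the visible units are constant. The law conditioned on this set is therefore a clocked circuit, with $v$ replaced by constants and $m_1$ uniform on $[-2,0]$. The preceding estimates apply to it, with the detector on.

It remains to control $\{m_1>0\}$. The energy $U$ depends on $m_1$ only through $\psi(m_1)$. It is $(4K/\sigma^2)$-Lipschitz in that quantity, because $|\partial_c\log g|\le4/\sigma^2$. Fix all other coordinates. By equation A.4, the density $\pi$ is nonincreasing in $m_1$, is constant on $[-2,0]$, and has dropped by a factor of at least $1/\omega$ at $m_1=\omega$. Thus $\mathbb P(m_1>0)\le2\omega$. Comparing $m_1$ with $m_1-2$ gives, for any constant $c$,

$$\int_0^2(f-c)^2\pi\,dm_1\le2\int_{-2}^0(f-c)^2\pi\,dm_1+8\int_{-2}^2(\partial_{m_1}f)^2\pi\,dm_1.$$

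Integrate over the other coordinates, with $c=\mathbb E[f\mid m_1\le0]$. Lemma 5 gives $C\le576/\lambda^2+8$. ∎

**A.3 Learning Theorems.**

**Theorem 1.** *Given a threshold machine and $n,\mu,\epsilon$, one can construct in polynomial time a network, a learning rate $\eta$, a tolerance $\nu$, and a time $t_0$. The number of units, the weights, $1/\eta$, $1/\nu$, and $t_0$ are polynomial in the size of the machine, $n$, $1/\mu$, and $1/\epsilon$. They have the following property.*

*Let $q_1,\dots,q_n$ give a regular run with margin $\mu$. At update $k$, apply*

$$\Delta(\theta,b)=\eta\sum_\xi q_k(\xi)H(\xi)$$

*with tolerance $\nu$, where $H(\xi)$ is either the statistic of a trial or its expectation. Each phase may start anywhere and last any time in $[t_0,\infty]$. Then with probability at least $1-\epsilon$:*

*(i) The final network satisfies $p(\xi)\ge(1-\epsilon)\,\mathbb P(G(M^{(n)},\cdot)=\xi)$ for all $\xi$.*

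*(ii) The dynamics of every training phase, and the free dynamics of the final network, are within $\epsilon$ of equilibrium by time $t_0$ from any state.*

**Proof.** Take $\delta=c\,\epsilon\mu/(nJ)$, with $c$ a small absolute constant. Let $x$ denote all the variables of the clocked circuit.

*The network.* Add registers $y\in I^J$, and put

$$E_1=U+\frac{\Lambda_1}2\sum_j\big(y_j-\psi(m_j)-a\rho(w_j)\big)^2-\beta\cdot y. \tag{A.6}$$

Choose $\Lambda_1$ so that lemma 3 holds with accuracy $a\delta$ whenever $|\beta|_\infty\le B(n+2)$. For such $\beta$ we have $a\sum_j|\beta_j|\le\delta$. The marginal energy of $E_1$ is therefore $\approx_{2\delta}E_0$.

Each summand in the first two terms of equation A.6 involves at most four coordinates. Lemma 4 converts these two terms into a quadratic $V_*(x,y,h)$ on $N_0$ units. Thus

$$E_2=V_*-\beta\cdot y$$

has marginal energy $\approx_\delta E_1$.

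Finally, add units $z$ with targets $\ell(y)$. For each $j$, there are $P$ units with target $y_j/2$. There are also $Q$ units with target 1. The initial energy of the network is the quadratic

$$V^{(0)}=V_*-\beta^{(0)}\cdot y+\frac\Lambda2|z-\ell(y)|^2,\qquad\beta^{(0)}=Bs^{(0)}. \tag{A.7}$$

We choose $P,Q,\eta,\nu,\Lambda,t_0$, in that order.

*The effect of an update.* Let $\kappa(u)=u+u^2/4$. By equation 2.1, a trial changes the energy at a state $X$ by

$$-\eta\big[\kappa(X\cdot X^+)-\kappa(X\cdot X^-)\big]. \tag{A.8}$$

Let $\mathcal M$ be the set of states with $z=\ell(y)$. For $X,\tilde X\in\mathcal M$,

$$X\cdot\tilde X=Q+\tfrac P4\,y\cdot\tilde y+e,\qquad|e|\le4N_0.$$

Also, $\kappa(Q+u)=\kappa(Q)+(1+Q/2)u+u^2/4$. Set

$$\Gamma=\frac Ba,\qquad\eta=\frac{4\Gamma}{P(1+Q/2)}.$$

Then

$$\big|\eta\kappa(X\cdot\tilde X)-\eta\kappa(Q)-\Gamma\,y\cdot\tilde y\big|\le\frac{16\Gamma N_0}P+\frac{\Gamma(PJ+4N_0)^2}{P(1+Q/2)}. \tag{A.9}$$

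Choose $P$, and then $Q$, so that the right side is at most $\delta/n$ and $\eta\le1$. This fixes the total number of units $N$. Choose $\nu$ of order $\delta/(nN^2)$, so that the permitted errors change the energy by at most $\delta/n$ per update.

Let $\langle\cdot\rangle$ denote the average taken in update $k$, and define

$$\beta^{(k)}=\beta^{(k-1)}+\Gamma\langle y^+-y^-\rangle. \tag{A.10}$$

On $\mathcal M$, write the energy after $k$ updates as

$$V^{(k)}=V_*-\beta^{(k)}\cdot y+D^{(k)}.$$

Move $X^\pm$ onto $\mathcal M$ by replacing $z^\pm$ with $\ell(y^\pm)$, and apply equations A.8 and A.9. This gives

$$\sup_{\mathcal M}|D^{(k)}-D^{(k-1)}|\le\frac{3\delta}n+O(N^2)\sum_\pm\big\langle|z^\pm-\ell(y^\pm)|\big\rangle. \tag{A.11}$$

*The invariant.* Call stage $k$ *good* if

$$|\beta^{(k)}/B-s^{(k)}|_\infty\le\mu/2,\qquad\sup_{\mathcal M}|D^{(k)}|\le4\delta. \tag{A.12}$$

Stage 0 is good. At a good stage, $\beta^{(k)}$ encodes $M^{(k)}$.

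The learned change in each coefficient is $O(n)$. Apart from its term in $\Lambda$, the energy $V^{(k)}$ therefore has polynomial bounds that do not depend on $\Lambda$. By lemma 3, we can choose $\Lambda$ so that two things hold at every good stage. First, integrating out $z$ leaves an energy $\approx_{5\delta}E_2$, with $\beta=\beta^{(k)}$. Second, the last term of equation A.11 has equilibrium expectation at most $\delta^2/n$.

We now have a chain

$$V^{(k)}\ \longrightarrow\ E_2\ \longrightarrow\ E_1\ \longrightarrow\ E_0,$$

in which $z$, $h$, and $y$ are integrated out in turn. Each arrow has error $O(\delta)$, uniformly in the remaining variables. The same is therefore true after clamping $v$. The conditional laws of $z$ and $y$ have $C\le1$ by lemma 3. The conditional law of $h$ under $E_2$ is a product of monotone densities, so it has $C\le16$.

Start from lemma 6 and apply F2 and lemma 2 three times. At a good stage, the free network has a polynomial Poincaré constant. If $k<n$, so does the network clamped to any pattern. By lemma 1, a polynomial $t_0$ brings each of these processes within any prescribed inverse-polynomial distance of equilibrium. We take that distance to be $a\delta^2/(nN^3)$.

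*Propagation.* Suppose stage $k-1<n$ is good, and write $M=M^{(k-1)}$. By F2, the errors along the chain change densities only by factors $1+O(\delta)$. Lemmas 3 and 6 therefore give, conditionally on the past and for every $\xi$,

$$\mathbb E\big|y_j^+-M_j-aW_j(M,\xi)\big|=O(a\delta),\qquad\mathbb E\big|y_j^--M_j\big|=O(a\delta).$$

Here a memory error has size $O(1)$ and probability $O(a\delta)$, whereas a circuit error has size $O(a)$ and probability $O(\delta)$.

Since $\Gamma/B=1/a$, the increment of $\beta_j/B$ in equation A.10 differs from that of $s_j$ in equation A.2 by an error of expected absolute value $O(\delta)$. The last term of equation A.11 has expectation $O(\delta^2/n)$.

Sum these errors over all updates that start before the first bad stage. By Markov's inequality, the probability that equation A.12 ever fails is

$$O(nJ\delta/\mu)+O(\delta)\le\epsilon.$$

If all stages are good, (ii) has been shown. Statement (i) follows from lemma 6(c) and F2. ∎

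**Theorem 2.** *For every learner $A$ and every $d,n,\epsilon$, there is a network, with the polynomial bounds and relaxation times of theorem 1, on which online CD satisfies equation 2.2 with probability at least $1-\epsilon$ for each training sequence. Given a time bound $T$, there is one such network that satisfies equation 2.3.*

**Proof.** Use flags $F_1,\dots,F_n$ and $n$ slots of $d$ bits, with every accumulator initially $-1/2$. Put $F_0=1$. When $F_{k-1}=1$ and $F_k=0$, the circuit $W$ writes 1 to flag $k$ and writes the bits of $\xi$ to slot $k$. It writes nothing else. The stop bit is $F_n$. The generator $G$ is a circuit that runs $A$ on the slots. If $q_k$ is the point mass at $\xi_k$, the run is regular with margin $1/2$. Theorem 1 gives equation 2.2.

For equation 2.3, we use Solomonoff's (1964) device of a random program. Fix a universal machine with prefix-free programs, and measure time on it. Consider the learner that reads a program from fair coins and runs it on the data for $T$ steps, returning a fixed pattern if the program fails. This learner runs in polynomial time. Its law is at least $2^{-|A|}p_A$ for every $A$ within the time bound. Apply the first statement to it. ∎

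For the next theorem, say that a rule *learns a family with polynomial resources* if the following holds. Given $d$ and $\epsilon$, a randomized polynomial-time procedure chooses a network and $\eta,t,n,\nu$, with $N$, the weights, $\eta,t,n,1/\nu$ polynomially bounded. Clamped phases start with the hidden units at 0. After training, the network runs from 0 for time $t$. The law of the signs of its visible units must then have expected total variation error at most $\epsilon$, for every target in the family and all update errors within the tolerance.

**Theorem 3.** *Online CD learns a family with polynomial resources if and only if the family is efficiently learnable. Averaged CD does so if and only if the family is efficiently learnable from statistical queries.*

**Proof.** Equation 2.2 implies that the law of the signs is within $\epsilon$ of $p_A$ in total variation. Theorem 2 therefore proves sufficiency for online CD.

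Now take an algorithm that makes $n$ adaptive queries $\varphi_k$ of accuracy $\alpha$, with $1/\alpha$ an integer, and then outputs a generator. Draw its coins at initialization. Also draw independent $U_1,\dots,U_n$, uniform on $(0,1)$. Use flags as in theorem 2. Give slot $k$ accumulators with initial values

$$-(l+U_k)\alpha,\qquad0\le l<1/\alpha.$$

At update $k$, the circuit $W$ reconstructs $\varphi_k$ from the earlier slots and writes $\varphi_k(\xi)$ to all accumulators of slot $k$. The number of bits that turn on, multiplied by $\alpha$, is within $\alpha$ of $\mathbb E\varphi_k$. It is thus a valid answer. The circuit $G$ reconstructs and runs the algorithm's generator.

The query $\varphi_k$ is independent of $U_k$. Hence the probability that some threshold $(l+U_k)\alpha$ lies within $\mu$ of 0 or of $\mathbb E\varphi_k$ is at most $3\mu/\alpha$. With $\mu=\epsilon\alpha/(3n)$, the run is regular with probability at least $1-\epsilon$. Theorem 1, with every $q_k$ equal to the target, proves sufficiency for averaged CD after rescaling $\epsilon$.

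For necessity, we simulate equation 1.1 by freezing the drift on intervals of length $\Delta t$. On each interval, the coordinates are independent reflected Brownian motions with constant drift. Their transition densities have explicit eigenfunction expansions and can be sampled in polynomial time to polynomially many digits. By Girsanov's theorem, the relative entropy of this scheme with respect to the true process is at most

$$\frac14\int_0^t\mathbb E\big|\theta\big(X_s-X_{\Delta t\lfloor s/\Delta t\rfloor}\big)\big|^2ds,$$

which is at most a polynomial times $\Delta t$. Every phase can thus be simulated in polynomial time with inverse-polynomial total variation error. Rounding of the statistic is absorbed by $\nu$. This turns online CD into an efficient learner.

For averaged CD, average the simulated statistic over polynomially many independently drawn, fixed seeds. Each entry becomes a bounded, efficiently computable function of $\xi$. By Hoeffding's inequality, its expectation is within $\nu/2$ of the required value with high probability. Statistical queries for its binary digits then supply the update within tolerance $\nu$. ∎

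**Theorem 4.** *Suppose all patterns, including those generated by $A$, have first coordinate 1. Let $A$ take an unordered list of at most $n$ patterns. Then there are a network and $\eta,\Delta t,\nu,t_0$, with $N$, the weights, $\eta,1/\Delta t,1/\nu,t_0$ polynomial, such that the following holds. On any training sequence, with probability at least $1-\epsilon$, one-step CD with tolerance $\nu$ and clamped phases of length at least $t_0$ gives*

$$p(\xi)\ge(1-\epsilon)\,p_A(\xi\mid\xi_{1:k})$$

*for all $\xi$, after every trial $k\le n$. The free and clamped dynamics are within $\epsilon$ of equilibrium by time $t_0$ at every stage.*

**Proof.** We modify the construction of theorem 1, with $\mu=1/4$.

*The network.* Remove $v_1$ from the wires and give it the energy $\frac\Lambda2(v_1-\frac34)^2$. Put $\gamma=\rho(4v_1-3)$, which is 1 when $v_1=1$ and 0 when $v_1=3/4$. Omit the stop bit and the detector. In the other visible wires, replace $\psi(m_1)$ by $1-\gamma$. Replace the target of register $j$ in equation A.6 by

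$$(1-\gamma)\psi(m_j)+\gamma\,a\rho(w_j).$$

Each term still involves at most four coordinates, so lemma 4 applies.

The number of memory slots is the least power of two exceeding $4n^2/\epsilon$. Each slot has a flag and $d$ bits. The write circuit uses coin sources to choose a slot uniformly, and writes the flag and the pattern there. It does not read the memory. The generator runs $A$ on the flagged slots. Take $Q=0$. Replace the field term by $-v_1\,\beta\cdot y$, with $\beta_j^{(0)}=-B/2$.

*The two phases.* Call a stage good if two conditions hold. First, on $\mathcal M$, the energy is $V_*-v_1\beta\cdot y+\frac\Lambda2(v_1-\frac34)^2$ up to an error of at most $4\delta$. Second, $|\beta_j/B-(M_j-\frac12)|\le\frac18$ for all $j$, where $M$ records the patterns seen so far in distinct slots.

In the free phase, apply lemma 3 to $(z,v_1)$. This sets $v_1=3/4$ and $\gamma=0$. The chain in theorem 1 ends in a clocked circuit with memory fields $3\beta/4$, which encode $M$. The proof of lemma 6(c) gives the claimed bound on $p$. Here we also use that $v_1$ is close to $3/4$ with probability $1-O(\delta)$, conditionally on $(x,y,h)$.

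In the clamped phase, $\gamma=1$. The visible factors are constant, and the fields contribute at most $a\sum_j|\beta_j|\le\delta$. The chain again ends in a clocked circuit. Lemmas 5, 2, and 1 give polynomial relaxation in both phases. Except with probability $O(\delta)$, the wires write the pattern correctly to one slot. Each slot is chosen with at most twice its uniform probability, and $\mathbb E|y^+-a\rho(w^+)|=O(a\delta)$.

*The update.* Take $\Delta t=1/(\Lambda N)$. The terms in $\Lambda$ have Hessian norm $\Lambda(1+P/4)$, so $\Delta t\le1/\|\theta\|$ for large $\Lambda$. In equation 4.1, the term $\frac\Lambda2(v_1-\frac34)^2$ moves $v_1$ by $-1/(4N)$. Every other displacement has expectation at most a polynomial, independent of $\Lambda$, times

$$\Lambda^{-1/2}+\mathbb E|z^+-\ell(y^+)|.$$

Projection cannot increase this error. By lemmas 3 and 1, we can choose $\Lambda$ and then $t_0$ so that its effect on the energy has expected supremum $O(\delta^2/n)$.

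Apart from that error, equation A.8 equals

$$-\eta\,\frac{v_1}{4N}\Big(1+\frac{X\cdot X^+}2-\frac{v_1}{16N}\Big).$$

Take $\eta=32N\Gamma/P$. For $X,X^+\in\mathcal M$, this expression is

$$-\Gamma\,v_1\,y\cdot y^++O(\Gamma N_0/P).$$

Choose $P$, before $\Lambda$, so that the remainder is at most $\delta/n$. The distance of $X^+$ from $\mathcal M$ and the tolerance are handled as in equation A.11. The field therefore changes by $\Gamma y^+$, which is $B\rho(w^+)$ up to an expected error $O(B\delta)$.

The probability that a slot is used twice is at most $\epsilon/2$. Summing the remaining errors up to the first bad stage, as in theorem 1, shows that all stages are good with probability at least $1-\epsilon$. ∎
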